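# Which Heavy Tails Allow Portfolio Optimization in High Dimensions?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the tail conditions under which the Value-at-Risk or the quantile-based scale of a portfolio of $d$ assets can be minimized from $T\gg\log d$ observations, subject to a gross-exposure constraint. A tail condition is any assumption that only limits the magnitudes of the returns and lets several assets obey the same limit. No elliptical model is imposed. For weakly dependent returns with identifiable quantiles, uniform consistency is possible if and only if the returns are the product of a tight scalar shock and a vector with uniformly integrable coordinates. The shock needs no moments. Under every such condition, historical simulation on adaptively clipped returns is minimax optimal up to an iterated logarithm, when $T/\log d$ is a large constant and $d$ is large enough. Under bounded $p$-th moments and $d\gtrsim T^4$, the minimax rate is exactly $(\log d/T)^{(p-1)/(2p)}$ for $1<p\le2$. At $p=1$, no method is uniformly consistent with $T\le d$.

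## 1 Introduction

Markowitz's portfolio theory [1] requires the risk of every candidate portfolio to be estimated from past returns. This is difficult when the assets outnumber the observations. Constraints on the weights help [2]. Under a bound on gross exposure, the error in the portfolio variance is controlled by the largest entrywise error in the covariance matrix, so that a sample of order $\log d$ suffices for light-tailed returns [3].

To handle heavy tails, Qiu, Han, Liu and Caffo [4] replaced the covariance matrix by a matrix $\mathbf R^{\mathrm Q}$ assembled from the $Q_n$ scales [5] of pairs of assets. They showed that $w^{\mathsf T}\mathbf R^{\mathrm Q}w$ can be minimized at rate $\sqrt{\log d/T}$ without moment assumptions. For elliptical returns, this quadratic form is the squared scale of the portfolio return. In general it is only a surrogate. For example, take independent Cauchy assets, one with scale $1/2$ and the others with scale $1$. Then $\mathbf R^{\mathrm Q}$ is diagonal, and the surrogate selects a portfolio with Cauchy scale $(d+1)/(d+3)$, nearly twice the optimum. This leaves open when the *actual* quantile risk can be minimized in high dimensions.

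Existing results give sufficient conditions. Vapnik–Chervonenkis bounds for halfspaces allow arbitrary tails but need $T\gg d$ [6]. Margin bounds depend on $\log d$ but assume bounded variables [7, 8], as do the corresponding lower bounds [9]. The closest work is that of Koltchinskii and Panchenko [8]. For independent data, they related uniform convergence in Lévy distance to the Glivenko–Cantelli property, and found the rate $T^{-1/4}$ for Donsker classes. Recent results give uniform Wasserstein bounds under a second-moment comparison [10], and bounds for expected shortfall under moments of order above one [11]. These dimension-efficient results do not cover the multivariate Cauchy distribution, and they do not say which tail assumptions every method needs.

This paper makes three contributions. First, we characterize the tail conditions that allow the dimension to grow almost exponentially with the sample size. Apart from one scalar factor shared by all assets, the returns must be uniformly integrable. Second, we show that one quantity, the effective variance, determines the minimax rate under every such condition, up to an iterated logarithm and for sufficiently large $d$. A single procedure attains this rate without knowing the tails, and allows serial dependence. Third, we compute the rates up to constants for moment and common-shock conditions, including their dependence on gross exposure.

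## 2 Background

This section fixes the notation and states the optimization problem.

### 2.1 Notation

A *market* is a random vector $X$ of returns, of any finite dimension. We identify it with its law. We write $\Delta$ for the probability simplex of the relevant dimension, $|x|$ for the vector of absolute values, and $[x]_L$ for $x$ with each coordinate clipped to $[-L,L]$. The $q$-quantile of $Z$ is $Q(Z;q):=\inf\{y:\mathbb P(Z\le y)\ge q\}$. The Lévy distance between distribution functions is
$$\Lambda(F,G):=\inf\{\delta>0:\ F(y-\delta)-\delta\le G(y)\le F(y+\delta)+\delta\ \text{ for all }y\}.$$

### 2.2 Gross-exposure Constrained Quantile Risk

For $c\ge1$, the feasible portfolios form the set $W:=\{w\in\mathbb R^d:\mathbf 1^{\mathsf T}w=1,\ \|w\|_1\le c\}$. The risk $\rho(w)$ is either the Value-at-Risk at a fixed level $q\in(0,1)$ or the quantile-based scale of [4, 5]:
$$\rho(w)=Q(-w^{\mathsf T}X;q)\qquad\text{or}\qquad\rho(w)=Q\big(|w^{\mathsf T}X-w^{\mathsf T}\widetilde X|;1/4\big).\tag{2.1}$$
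Here $\widetilde X$ is an independent copy of $X$. In the second case we put $q=1/4$. All results hold for both choices. Both depend only on the distribution function $F_w$ of $w^{\mathsf T}X$. The *excess risk* of $w$ is $\rho(w)-\inf_W\rho$.

We observe $X_1,\dots,X_T$, with $T\ge4$, from a stationary process with marginal law $X$.

## 3 Method

Put $n=T/\log(d\vee T)$. For a target accuracy $\epsilon\in(0,1]$, clip every return at $L=n\epsilon^2/c$ and form
$$\widehat F^{\epsilon}_w(y):=\frac1T\sum_{t=1}^T1\{w^{\mathsf T}[X_t]_L\le y\}.$$
We select $\epsilon$ by Lepski's method [12] from the grid $\{2^{-i}:0\le i\le\log_2T\}$. Let $\widehat\epsilon$ be the smallest grid point $\epsilon$ such that
$$\sup_{\|w\|_1\le c}\Lambda(\widehat F^{\epsilon}_w,\widehat F^{\epsilon'}_w)\le2C_0\epsilon'\quad\text{for all grid points }\epsilon'\ge\epsilon.$$
The constant $C_0$, from Proposition B.1, depends only on the mixing bound in Condition 1 below. Set $\widehat F_w:=\widehat F_w^{\widehat\epsilon}$, let $\widehat\rho(w)$ be the risk (2.1) computed from $\widehat F_w$, and define
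$$\widehat w\in\operatorname*{argmin}_{w\in W}\widehat\rho(w).\tag{3.1}$$

**Remark 3.1.** Clipping is a standard device for estimating moments [13]. Here the moments need not exist.

**Remark 3.2.** Problem (3.1) is not convex, and we do not claim a polynomial-time algorithm. Our bound on $\widehat F_w$ is uniform in $w$, so it also applies to a portfolio found by a heuristic on the same data.

## 4 Theoretical Properties

This section gives an upper bound for each market, a lower bound for each tail condition, and the resulting characterization. The proofs are in the supplement. We begin with a dependence condition and an identifiability condition.

Let $\phi(k)$ be the supremum of $|\mathbb P(A\mid B)-\mathbb P(A)|$ over $A\in\sigma(X_t:t\ge k)$ and $B\in\sigma(X_t:t\le0)$ with $\mathbb P(B)>0$.

**Condition 1.** $\sum_{i\ge0}\phi(2^i)^{1/2}\le\Phi$ for a constant $\Phi$.

This permits any polynomial decay. Unlike the condition in [4], it concerns the whole vector process.

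**Condition 2.** For every $w\in W$, the distribution function $H_w$ of the variable whose quantile is taken in (2.1) satisfies
$$H_w(\rho(w)+s)\ge q+\eta s\quad\text{and}\quad H_w(\rho(w)-s)\le q-\eta s\qquad(0<s\le\kappa).$$

This is the portfolio version of the density condition in [4]. We fix $0<\kappa\le1/8$ and $0<\eta\le\min(q,1-q)/4$. The letter $C$ denotes constants that depend only on $q,\Phi,\kappa,\eta$ and may change from line to line.

**Definition 4.1.** The *effective variance* of a market $X$ is
$$V_X(\gamma,\epsilon):=\inf\Big\{\max_j\mathbb EU_j^2:\ \sup_{v\in\Delta}\mathbb P\big(v^{\mathsf T}|X-U|>\gamma\big)\le\epsilon\Big\},$$
where $U$ ranges over random vectors coupled with $X$. The *critical radius* is
$$r_n(X):=\inf\big\{\epsilon>0:\ c^2\,(1\vee V_X(\epsilon/c,\epsilon))<n\epsilon^4\big\}.$$

Thus $V_X$ is the second moment that remains after discarding a part of the returns that each portfolio rarely notices. It is nonincreasing in both arguments.

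**Theorem 4.2.** *Assume Condition 1 and let $n=T/\log(d\vee T)$. With probability at least $1-1/(d\vee T)$,*
$$\sup_{\|w\|_1\le c}\Lambda(\widehat F_w,F_w)\le C\,r_n(X).$$
*If also Condition 2 holds and $r_n(X)\le1/C$, then on the same event the excess risk of $\widehat w$ is at most $C\,r_n(X)$.*

To state a converse, we must say what an assumption on the tails is.

**Definition 4.3.** A *tail condition* is a nonempty family $\mathcal P$ of markets with the following property. Suppose that $X\in\mathcal P$, and that a market $X'$ of any dimension can be coupled with $X$ so that
$$|X'_i|\le1\vee|X_{j(i)}|\quad\text{almost surely for all }i,$$
for some nonrandom indices $j(i)$, not necessarily distinct. Then $X'\in\mathcal P$. We put $r_n(\mathcal P):=1\wedge\sup_{X\in\mathcal P}r_n(X)$.

The number $1$ fixes the unit of return. Bounds on marginal moments, on marginal tails, or on the largest absolute return are examples. A tail condition may also restrict how the magnitudes of different assets depend on each other.

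The *minimax excess risk* $\mathfrak R(\mathcal P,d,T)$ is the infimum of those $s$ for which some rule has excess risk at most $s$ with probability at least $3/4$, under every stationary process in $\mathbb R^d$ that has marginal law in $\mathcal P$ and satisfies Conditions 1 and 2. The rule may be randomized and may depend on $\mathcal P$.

**Theorem 4.4.** *Let $\mathcal P$ be any tail condition, let $n\ge1$, and put $r=r_n(\mathcal P)$. There is $d_0=d_0(\mathcal P,n,c,q)$ such that for $d\ge d_0$ and $T=\lceil n\log d\rceil$,*
$$\mathfrak R(\mathcal P,d,T)\ge\frac{r}{C\log\log(16/r)}.$$
*This holds even for independent observations. If $r\le1/C$, then also $\mathfrak R(\mathcal P,d,T)\le Cr$, and (3.1) attains this bound.*

Combining the two theorems with a factorization argument gives the main result.

**Theorem 4.5.** *Fix $c\ge1$. For a tail condition $\mathcal P$, the following are equivalent.*

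*(a) $\mathfrak R(\mathcal P,d_T,T)\to0$ for every sequence with $\log d_T=o(T)$.*

*(b) $\sup_{X\in\mathcal P}V_X(\gamma,\epsilon)<\infty$ for all $\gamma,\epsilon>0$.*

*(c) Every $X\in\mathcal P$ can be written as $X=\xi Y$ with a scalar random variable $\xi\ge1$, in such a way that the family of all the $\xi$ is tight and the family of all the coordinates $Y_j$ is uniformly integrable.*

*When these hold, (3.1) achieves (a).*

We note three consequences.

1. Heavy tails shared by all assets never prevent consistency. The shock $\xi$ may have arbitrarily heavy tails and may depend on $Y$. This covers elliptical families with bounded locations, bounded scatter diagonals and tight normalized generating variates.
2. Marginal distributions do not decide the matter. The standard multivariate Cauchy laws generate a tail condition satisfying (c). No tail condition that admits independent Cauchy assets in all dimensions satisfies (c), because (c) makes $d^{-1}\sum_j|X_j|$ tight.
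3. Clipping loses nothing qualitatively. If any rule is uniformly consistent under a tail condition whenever $\log d=o(T)$, so is (3.1).

## 5 Examples

For the usual tail conditions, the iterated logarithm can be removed and $d_0$ is polynomial in $T$. We consider two families.

- $\mathcal M_p$ consists of the markets with $\mathbb E(1\vee|X_j|)^p\le4$ for all $j$.
- $\mathcal S_{\alpha,p}$ consists of the markets with $|X_j|\le\xi Y_j$ for all $j$, where $\xi,Y_j\ge1$, $\mathbb E\xi^\alpha\le2$ and $\mathbb E(Y_j^p\mid\xi)\le2$.

In this section and its proof, constants may also depend on $p$ and $\alpha$.

**Theorem 5.1.** *Let $d\ge CT^4$ and $n=T/\log d$. In each case below, $\tau/C\le\mathfrak R(\mathcal P,d,T)\le C\tau$ provided $\tau\le1/C$.*

| Tail condition $\mathcal P$ | Rate $\tau$ |
|---|---|
| any $\mathcal P\subseteq\mathcal M_2$ | $(c^2/n)^{1/4}$ |
| $\mathcal M_p$, $1<p\le2$ | $(c^p/n^{p-1})^{1/(2p)}$ |
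| $\mathcal S_{\alpha,p}$, $1<p\le2$, $0<\alpha\le p$ | $(c^p/n^{p-1})^{1/(2p-1+p/\alpha)}$ |

*Moreover, $\mathfrak R(\mathcal M_1,d,T)\ge1/C$ for all $d\ge T$.*

The exponent $1/4$ in the first row is the one found in [8] for empirical distribution functions. The row shows that no tail condition, not even boundedness, gives the rate $\sqrt{\log d/T}$ for the actual risk under Conditions 1 and 2. The faster rate of [4] relies on the elliptical shape. For $\alpha<1$, the last row gives sharp rates for markets in which no asset need have a mean.

## 6 Discussion

A gross-exposure constraint reduces the required sample size to order $\log d$ exactly when the returns become uniformly integrable after one common rescaling. The effective variance measures the remaining cost, and serial dependence satisfying Condition 1 changes only constants.

We do not know the exact order of the minimax risk for every tail condition: the gap of $\log\log(16/r)$ in Theorem 4.4 remains. The lower bounds concern assumptions on magnitudes alone. Structural assumptions, such as independence across assets or upper bounds on densities, may permit faster rates.

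# Supplement

## A Auxiliary Lemmas

Write $Pf=\mathbb Ef(X)$ and $P_Tf=T^{-1}\sum_tf(X_t)$. The first lemma follows classical arguments of Ibragimov and Peligrad [14, 15].

**Lemma A.1.** *Under Condition 1, for bounded $f$ and $x\ge1$, with probability at least $1-e^{-x}$,*
$$|P_Tf-Pf|\le C\big(\|f\|_2\sqrt{x/T}+\|f\|_\infty\,x/T\big),$$
*where $C$ depends only on $\Phi$.*

*Proof.* We may assume $Pf=0$. Put $\sigma=\|f\|_2$, $b=\|f\|_\infty$ and $S_j=\sum_{t\le j}f(X_t)$. Correlations across a gap $g$ are at most $2\phi(g)^{1/2}$ [14]. Shifting the second half of $S_{2j}$ by $g$ steps therefore gives
$$\|S_{2j}\|_2\le\sqrt2\,(1+\phi(g)^{1/2})\|S_j\|_2+2g\sigma.$$
Iterate with $j=2^i$ and $g=2^{\lfloor i/3\rfloor}$. Condition 1 gives $\|S_j\|_2\le C_1\sigma\sqrt j$ for powers of two, and binary expansion extends this to all $j$ with a larger $C_1$.

Since $\phi$ is nonincreasing, $\phi(m)\le1/16$ for some $m\ge1$ depending only on $\Phi$. Let $N=\lceil T/x\rceil$ and $s=mb+4C_1\sigma\sqrt N$. Dropping the first $m$ terms and using Chebyshev's inequality gives
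$$\mathbb P(|S_{t+j}-S_t|>s\mid\mathcal F_t)\le1/8\qquad(j\le N),$$
where $\mathcal F_t$ is the past up to time $t$. Stopping at the first passage above $2s$ shows that $\max_{j\le N}|S_{t+j}-S_t|$ exceeds $2s$ with conditional probability at most $(1/8)/(7/8)=1/7$. Overshoots are at most $b\le s$, so by iteration it exceeds $3is$ with conditional probability at most $7^{-i}$. Hence
$$\mathbb E\big[e^{|S_{t+j}-S_t|/(3s)}\mid\mathcal F_t\big]\le\sum_{i\ge0}e^{i+1}7^{-i}\le e^2\qquad(j\le N).$$
The sample splits into at most $2x$ blocks of length at most $N$, so $\mathbb Ee^{|S_T|/(3s)}\le e^{4x}$. Thus $|S_T|\le15sx$ with probability at least $1-e^{-x}$. ∎

The next lemma is the minimax step of Nikishin–Maurey factorization theory [16]. See [17] for a related criterion for uniform integrability under a change of measure.

**Lemma A.2.** *Let $Z$ be a nonnegative random vector with $\sup_{v\in\Delta}\mathbb E(1\wedge v^{\mathsf T}Z)\le\epsilon$, where $\epsilon>0$. Then some event $G$ has $\mathbb P(G^c)\le3\epsilon$ and $\max_j\mathbb EZ_j1_G\le2\epsilon$.*

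*Proof.* Suppose first that $Z$ is bounded. Consider $\mathbb E(1-\chi)+\mathbb E\chi v^{\mathsf T}Z$ for $v\in\Delta$ and random variables $0\le\chi\le1$. It is affine and continuous in each argument, the set of $\chi$ is weakly compact in $L^2$, and the minimum over $\chi$ is $\mathbb E(1\wedge v^{\mathsf T}Z)$. By the minimax theorem, one $\chi$ makes it at most $\epsilon$ for all $v$. Then $G=\{\chi\ge1/2\}$ works, with $\mathbb P(G^c)\le2\epsilon$. In general, apply this to $Z1_E$, where $Z$ is bounded on $E$ and $\mathbb P(E^c)\le\epsilon$, and intersect $G$ with $E$. ∎

We will also use the elementary inequality
$$(|x|-L)_+\le|x-u|+u^2/(4L)\qquad(x,u\in\mathbb R,\ L>0).\tag{A.1}$$

## B Proof of Theorem 4.2

Put $D=d\vee T$, so that $T=n\log D$.

**Proposition B.1.** *Assume Condition 1 and $r_n(X)<\epsilon\le1$. With probability at least $1-D^{-2}$, we have $\sup_{\|w\|_1\le c}\Lambda(\widehat F_w^\epsilon,F_w)\le C_0\epsilon$, where $C_0$ depends only on $\Phi$.*

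*Proof.* Replace $X$ by $cX/\epsilon$ and $w$ by $w/c$. Then $\|w\|_1\le1$ and the clipping level is $K:=n\epsilon$. Since $n\epsilon^4\ge1$, we have $1\le K\le D$ and $n^{-1/2}\le\epsilon$. By Definition 4.1 there is $U$ with
$$\max_j\mathbb EU_j^2\le K\epsilon,\qquad\mathbb P(|w|^{\mathsf T}|X-U|>1)\le\epsilon\quad\text{for all }\|w\|_1\le1.\tag{B.1}$$
Generate $U_t$ from $X_t$ using independent auxiliary randomness at each time. The process $(X_t,U_t)$ still satisfies Condition 1. Write $\bar X=[X]_K$ and $\bar U=[U]_K$.

We use Maurey's sampling method, as in [7]. Let $k=\lceil K\rceil$, and let $S$ be the set of averages of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$. Then $\log|S|\le4K\log D=4T\epsilon$. Given $w$, let $s\in S$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(w_j)e_j$ with probability $|w_j|$ and to $0$ with the remaining probability. Then
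$$\mathbb E_ss=w,\qquad\operatorname{Var}_s(s^{\mathsf T}z)\le K^{-1}\sum_j|w_j|z_j^2.\tag{B.2}$$
The same holds for $|s|$ and $|w|$. Each of the next three steps fails with probability at most $D^{-3}$.

*Step 1: the discarded part.* Let $B=|\bar X-\bar U|$, so that $B_j\le|X_j-U_j|\wedge2K$. By (B.1), Lemma A.1 with $x=7T\epsilon$, and a union bound, $P_T(|s|^{\mathsf T}B>1)\le C\epsilon$ for all $s\in S$. By (B.2), $\operatorname{Var}_s(|s|^{\mathsf T}B)\le2|w|^{\mathsf T}B$. So if $|w|^{\mathsf T}B>16$, Chebyshev's inequality gives $|s|^{\mathsf T}B>1$ with probability at least $1/2$ over $s$. Averaging over $s$,
$$P_T(|w|^{\mathsf T}B>16)\le C\epsilon\quad\text{for all }w.\tag{B.3}$$

*Step 2: sparse approximation.* Apply Lemma A.1 to each $\bar U_j^2$ with $x=4\log D$. Since $K^2/n=K\epsilon$, we get $\max_jP_T\bar U_j^2\le CK\epsilon$. By (B.2),
$$\mathbb E_s\,(P+P_T)\big(|(s-w)^{\mathsf T}\bar U|>1\big)\le C\epsilon\quad\text{for all }w.\tag{B.4}$$

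*Step 3: chaining.* Let $g$ be a centered Gaussian vector with covariance $\mathbb E\bar U\bar U^{\mathsf T}$. The majorizing measure theorem [18] provides sets $S_i\subseteq S$ with $|S_i|\le2^{2^i}$, and maps $\pi_i:S\to S_i$, such that for all $s\in S$,
$$\sum_{i\ge0}2^{i/2}\|(s-\pi_is)^{\mathsf T}\bar U\|_2\le C\,\mathbb E\max_{s'\in S}s'^{\mathsf T}g\le C\sqrt{K\epsilon\log D}=C\epsilon\sqrt T.$$
Let $i_0$ and $i_1$ be the least integers with $2^{i_0}\ge\log D$ and $2^{i_1}\ge6T\epsilon$. We may take $S_{i_1}=S$ and $\pi_{i_1}s=s$.

For an integer $y$, put $f_{s,y}=1\wedge(y+1-s^{\mathsf T}\bar U)_+$. This function is constant unless $|y|\le K+1$, which leaves at most $5D$ values of $y$. Apply Lemma A.1 with $x=C2^{i_0}$ to all $f_{\pi_{i_0}s,y}$. For $i_0<i\le i_1$, apply it with $x=C2^i$ to all differences $f_{\pi_is,y}-f_{\pi_{i-1}s,y}$. There are at most $5D\,2^{2^{i+1}}$ such differences. Each is bounded by $1$ and has $L^2$ norm at most $\|(\pi_is-\pi_{i-1}s)^{\mathsf T}\bar U\|_2$. A union bound and summation over $i$ give
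$$\sup_{s\in S,\,y\in\mathbb Z}|(P_T-P)f_{s,y}|\le C\big(n^{-1/2}+\epsilon+2^{i_1}/T\big)\le C\epsilon.\tag{B.5}$$

*Conclusion.* By (A.1) and (B.1), $P(|w^{\mathsf T}(X-\bar U)|>2)\le2\epsilon$. For any integer $y$, use (B.3), (B.4), (B.5), (B.4) and this bound in turn:
$$\begin{aligned}P_T(w^{\mathsf T}\bar X\le y)&\le P_T(w^{\mathsf T}\bar U\le y+16)+C\epsilon\le\mathbb E_sP_T(s^{\mathsf T}\bar U\le y+17)+C\epsilon\\&\le\mathbb E_sP(s^{\mathsf T}\bar U\le y+18)+C\epsilon\le P(w^{\mathsf T}\bar U\le y+19)+C\epsilon\\&\le P(w^{\mathsf T}X\le y+21)+C\epsilon.\end{aligned}$$
Rounding extends this to real $y$, with $22$ in place of $21$. Replacing $w$ by $-w$ gives the opposite inequality. Undoing the scaling multiplies the horizontal shifts by $\epsilon$. ∎

*Proof of Theorem 4.2.* We may assume $r_n(X)<1$, since $\Lambda\le1$. Let $\epsilon_*$ be the smallest grid point above $r_n(X)$. As $r_n(X)\ge n^{-1/4}\ge1/T$, we have $\epsilon_*\le2r_n(X)$. With probability at least $1-1/D$, the bound of Proposition B.1 holds at all grid points $\epsilon\ge\epsilon_*$. Then $\widehat\epsilon\le\epsilon_*$, and the triangle inequality gives $\Lambda(\widehat F_w,F_w)\le3C_0\epsilon_*$.

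The Lévy distance is invariant under reflection, subadditive under convolution, and at most doubled by taking absolute values. So $H_w$ and its estimate are at distance less than $\delta:=13C_0\epsilon_*$. If $2\delta\le\eta\kappa$, Condition 2 with $s=2\delta/\eta$ gives $|\widehat\rho(w)-\rho(w)|\le\delta+2\delta/\eta$ on $W$. The excess risk of $\widehat w$ is at most twice this. ∎

## C Proof of Theorem 4.4

Put $\delta_0=\min(q,1-q)/25$. We first reduce the lower bound to a geometric problem by Assouad's method.

**Lemma C.1.** *Let $0<h\le1/100$. Suppose that $x_i\in\mathbb R^d$, $\pi_i>0$ and $\beta_i\in(0,1]$, for $i\le N$, satisfy the following.*

1. *$\delta:=\sum_i\pi_i\le\delta_0$, and $T\pi_i\beta_i^2\le1/8$ for all $i$.*
2. *The market equal to $x_i$ with probability $\pi_i$, and to $0$ otherwise, belongs to $\mathcal P$.*
3. *For every $\theta\in\{\pm1\}^N$, some $w_\theta\in W$ has $w_\theta^{\mathsf T}x_i=\theta_ih$ for all $i$.*

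*Then $\mathfrak R(\mathcal P,d,T)\ge h\wedge\frac1{32}\sum_i\pi_i\beta_i$, even for independent observations.*

*Proof.* Define a market $P_\theta$ as follows. With probability $\pi_i$ the day is *special* of type $i$, and $X=\pm x_i$, where the plus sign has probability $1/2+\theta_i\beta_i/4$. On all other days the assets share one return, distributed according to a measure $\nu$ on $[-1,1]$ of mass $1-\delta$. This measure is chosen below and does not depend on $\theta$. By Definition 4.3, $P_\theta\in\mathcal P$.

Let $\theta_i(w)$ be the sign of $w^{\mathsf T}x_i$, with $\operatorname{sign}0=1$. Put
$$g(w,y)=P_\theta(\text{special},\ w^{\mathsf T}X\ge y),\quad g^*=\sum_i\pi_i\Big(\frac12+\frac{\beta_i}4\Big),\quad e(w)=\frac12\sum_i\pi_i\beta_i1\{\theta_i(w)\ne\theta_i\}.$$
Then $g(w,y)\le g^*-e(w)$ for all $y>0$, and $g(w_\theta,h)=g^*$. We choose $\nu$ so that Condition 2 holds and
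$$\rho(w)-\rho(w_\theta)\ge h\wedge\tfrac12e(w)\qquad(w\in W).\tag{C.1}$$

*Value-at-Risk.* Let $\nu$ have density $\eta_0=\min(q,1-q)/4$ on $[-1,1]$, together with atoms at $\pm1$ chosen so that $\nu[h,1]=q-g^*$. The required masses are nonnegative because $g^*\le\delta\le\eta_0/4$. We have $H_w(y)=\nu[-y,\infty)+g(w,-y)$. Since $0\le g\le\eta_0/4$, every $\rho(w)$ lies within $1/4$ of $-h$. On $[-1,1]$, $H_w$ increases at rate at least $\eta_0$, so Condition 2 holds. Finally $H_{w_\theta}(-h)=q$, while $H_w(-h+s)\le q+\eta_0s-e(w)$ for $0\le s<h$. This gives (C.1).

*Scale.* Here $\delta\le1/100$. Let $\nu$ consist of an atom of mass $1/4$ at a point $z\in[0,1/2]$, and mass $\lambda=3/4-\delta$ spread uniformly on $[-1,1]$. For $0\le y\le1/2$, pairs of ordinary days contribute
$$B_0(y)=\tfrac1{16}+\tfrac12\lambda y+\lambda^2(y-y^2/4)$$
to $H_w(y)$. All other pairs contribute at most $2\delta$. Since $B_0(1/6)+2\delta<1/4<B_0(1/4)$, every $\rho(w)$ lies in $[1/6,1/4]$. Since $B_0'\ge1/3$, Condition 2 holds.

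Put $B(y)=B_0(y)+2\delta\lambda y+\delta^2$, and note that $B'\le1$. Pairing a special day with a uniform day, a special day, or the atom gives
$$H_w(y)\le B(y)+\tfrac12g(w,z-y).$$
Choose $y^*\in(1/6,1/4)$ with $B(y^*)+g^*/2=1/4$, and set $z=y^*+h$. The display is an equality for $w=w_\theta$ and $y=y^*$, so $\rho(w_\theta)\le y^*$. For $0\le s<h$ it gives $H_w(y^*+s)\le1/4+s-e(w)/2$. It also gives $H_w(y)<1/4$ for $y<y^*$. This proves (C.1).

*Testing.* If $\theta$ and $\theta'$ differ only at $i$, the Kullback–Leibler divergence between the laws of $T$ independent observations is at most $T\pi_i\beta_i^2\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. So under a uniform prior on $\theta$, the output $w$ of any rule has $\theta_i(w)\ne\theta_i$ with probability at least $3/8$. The ratio $2e(w)/\sum_i\pi_i\beta_i$ lies in $[0,1]$ and has mean at least $3/8$. It therefore exceeds $1/8$ with probability at least $2/7>1/4$. Now apply (C.1). ∎

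To obtain such vectors $x_i$ from an arbitrary tail condition, we use a one-day, one-portfolio version of the effective variance. For $v\in\Delta$ and a vector $a$, put
$$k(v,a):=\min\Big\{\sum_jv_ju_j^2:\ v^{\mathsf T}|a-u|\le1\Big\}.$$
This is a squared distance from $a$ to a fixed convex set. It is continuous in $a$ and depends only on $|a|$.

**Proposition C.2.** *Let $\epsilon\le1/4$ and $K=n\epsilon$. Suppose that some $X\in\mathcal P$ and $v\in\Delta$ satisfy*
$$\mathbb E\big[1\wedge k(v,cX/\epsilon)/K\big]>\epsilon.\tag{C.2}$$
*Then $\mathfrak R(\mathcal P,d,T)\ge\epsilon/C$ for all large $d$ and all $T\le2n\log d$.*

*Proof.* Let $m$ be the dimension of $X$. By bounded convergence, there is a finitely valued vector $0\le A\le c|X|/\epsilon$ that satisfies (C.2) in place of $cX/\epsilon$. Consider its values $a$ with $k_a:=k(v,a)>0$, and let $p_a>0$ be their probabilities. Let $\beta_a$ be proportional to $1\wedge k_a/K$, normalized by $\sum_ap_a\beta_a=\epsilon$. Then $\beta_a\le1\wedge k_a/K$. Put $T_0=n\log d$, and take $d$ so large that
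$$d\ge C(T_0+m)^4\qquad\text{and}\qquad T_0p_a\beta_a^2\ge1\ \text{ for all these }a.\tag{C.3}$$

*Step 1: cells.* Enlarging the probability space if necessary, choose inside $\{A=a\}$ exactly $\lfloor T_0p_a\beta_a^2\rfloor$ disjoint events, each of probability $\delta_0/(T_0\beta_a^2)$. Number all these cells $i=1,\dots,N$. Write $\pi_i$ for the probability of cell $i$, and $a_i,\beta_i,k_i$ for the corresponding values. Then $N\le T_0$, item 1 of Lemma C.1 holds, and
$$\sum_i\pi_i\beta_i\ge\frac{\delta_0\epsilon}2,\qquad\sum_i\frac1{k_i}\le\frac{T_0}K\sum_ap_a\beta_a=\log d.\tag{C.4}$$

*Step 2: dual vectors.* Since $k_i>0$, we have $v^{\mathsf T}a_i>1$. Choose $\mu_i>0$ with $\sum_jv_j(a_{ij}-\mu_i)_+=1$. Then $k_i':=\sum_jv_j(a_{ij}\wedge\mu_i)^2\ge k_i$. The numbers $b_{ij}:=(a_{ij}\wedge\mu_i)/(k_i'+\mu_i)$ lie in $[0,1]$ and satisfy
$$\sum_jv_ja_{ij}b_{ij}=1,\qquad\sum_jv_jb_{ij}^2\le1/k_i.\tag{C.5}$$
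Put $t_j=1\vee(\sum_ib_{ij}^2/\log d)^{1/2}$. By (C.4), (C.5) and Jensen's inequality, $\sum_jv_jt_j\le2$.

*Step 3: assets.* We use the following theorem of [19]. For $M\ge CN$, there are $s_1,\dots,s_M\in\{\pm1\}^N$ such that $\operatorname{conv}\{\pm s_l\}$ contains an absolute multiple of
$$\{z:\ \|z\|_\infty\le1,\ \|z\|_2^2\le\log(eM/N)\}.$$
Take $M=\lfloor\sqrt d\rfloor$. By (C.3), $\log(eM/N)\ge\frac14\log d$. So for an absolute constant $0<c_0\le1/100$, the hull contains $(c_0\theta_ib_{ij}/t_j)_{i\le N}$ for every $j$ and every $\theta\in\{\pm1\}^N$.

Index $2mM\le d$ assets by triples $(j,l,\pm)$. Let $x_i$ have coordinate $\pm(\epsilon/c)a_{ij}s_{li}$ at $(j,l,\pm)$, and $0$ at any remaining asset. On cell $i$, this coordinate is at most $|X_j|$ in absolute value. So item 2 of Lemma C.1 holds.

For each $j$ and $\theta$, some long-only portfolio of the assets $(j,\cdot,\cdot)$ has return $(\epsilon/c)a_{ij}c_0\theta_ib_{ij}/t_j$ at $x_i$, for all $i$ simultaneously. Give this portfolio weight $v_jt_j/2$, and split the remaining weight equally between two opposite assets. By (C.5), the resulting $w_\theta^+\in\Delta$ has return $\theta_ic_0\epsilon/(2c)$ at $x_i$. Therefore
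$$w_\theta=\frac{c+1}2\,w_\theta^+-\frac{c-1}2\,w_{-\theta}^+\in W$$
satisfies item 3 with $h=c_0\epsilon/2$. Lemma C.1 and (C.4) finish the proof. ∎

If (C.2) fails, each portfolio has its own decomposition of the returns. The next lemma produces one decomposition that serves all portfolios. It is the only source of the iterated logarithm.

**Lemma C.3.** *Let $\epsilon\le1/4$ and $K\epsilon\ge2$. If a market $A$ satisfies $\sup_{v\in\Delta}\mathbb E[1\wedge k(v,A)/K]\le\epsilon$, then*
$$V_A(2,\epsilon')\le K\epsilon'\qquad\text{with }\epsilon'=C\epsilon\log\log(16/\epsilon).$$

*Proof.* Let $\bar A=[A]_K$ and fix $v\in\Delta$. By (A.1), $v^{\mathsf T}|A-\bar A|\le1+k(v,A)/(4K)$. Hence
$$\mathbb P(v^{\mathsf T}|A-\bar A|>2)\le\epsilon.\tag{C.6}$$
Put $\ell_i=K\epsilon^{2^{-i}}$ and $I=\lceil\log_2\log_2(1/\epsilon)\rceil$. Then $\ell_0\ge2$, $\ell_{i+1}^2=K\ell_i$ and $\ell_I\ge K/2$. With $y_i(x)=(|x|\wedge\ell_{i+1})1\{|x|>\ell_i\}$, we have
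$$\bar A_j^2\le4(|A_j|\wedge\ell_0)^2+4\sum_{i=0}^{I-1}y_i(A_j)^2.\tag{C.7}$$
For the first term, $(|x|\wedge\ell_0)^2\le u^2+2\ell_0|x-u|$ gives
$$K^{-1}\sum_jv_j(|A_j|\wedge\ell_0)^2\le k(v,A)/K+2\epsilon.$$

For the $i$-th term of the sum, we apply the hypothesis to a sparse portfolio. Let $N=\lfloor\ell_i/2\rfloor\ge\ell_i/4$. Draw $J_1,\dots,J_N$ from $v$, independently of each other and of $A$, and let $v'$ be their empirical distribution. If $v'^{\mathsf T}|A-u|\le1$, then on the support of $v'$ we have $|A_j-u_j|\le N\le\ell_i/2$, and so $|u_j|\ge y_i(A_j)/2$. Thus
$$\frac{k(v',A)}K\ge\sum_{l\le N}Z_l,\qquad Z_l:=\frac{y_i(A_{J_l})^2}{4NK}\in[0,1].$$
Independent variables in $[0,1]$ satisfy
$$\mathbb E\Big(1\wedge\sum_lZ_l\Big)\ge1-\prod_l(1-\mathbb EZ_l)\ge\frac12\Big(1\wedge\sum_l\mathbb EZ_l\Big).$$
Apply this conditionally on $A$, and apply the hypothesis conditionally on $v'$. We obtain
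$$\mathbb E\Big[1\wedge K^{-1}\sum_jv_jy_i(A_j)^2\Big]\le8\epsilon.$$
By (C.7) and subadditivity, $\mathbb E[1\wedge K^{-1}\sum_jv_j\bar A_j^2]\le4(3+8I)\epsilon$ for every $v$. Let $G$ be the event given by Lemma A.2 for the vector $(\bar A_j^2/K)_j$. By (C.6), the choice $U=\bar A1_G$ proves the claim. ∎

*Proof of Theorem 4.4.* For large $d$ we have $d\ge T$. The upper bound then follows from Theorem 4.2, because $r_n$ is nonincreasing in $n$.

For the lower bound, put $\epsilon=r/(C_1\log\log(16/r))$. For a large absolute constant $C_1$, we have $\epsilon\le1/4$, and the number $\epsilon'$ in Lemma C.3 satisfies $\epsilon'\le r/2$. We may also assume $\epsilon'\ge2\epsilon$. By Proposition C.2, it suffices to verify (C.2).

If $4n\epsilon^4<c^2$, take the one-asset market $X\equiv1$, which belongs to every tail condition. It has $k=(c/\epsilon-1)^2\ge c^2/(4\epsilon^2)>K\epsilon$, so (C.2) holds.

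Otherwise $c^2\le4n\epsilon^4$, so $K\epsilon=n\epsilon^2\ge4$. Choose $X\in\mathcal P$ with $r_n(X)>r/2$, and suppose that (C.2) fails for every $v$. Lemma C.3 applied to $cX/\epsilon$ gives $c^2V_X(2\epsilon/c,\epsilon')\le n\epsilon^3\epsilon'$. It follows that $c^2(1\vee V_X(\epsilon'/c,\epsilon'))<n\epsilon'^4$. Hence $r_n(X)\le\epsilon'\le r/2$, a contradiction. ∎

## D Proof of Theorem 4.5

*(b) implies (a).* Statement (b) gives $r_n(\mathcal P)\to0$ as $n\to\infty$. Apply Theorem 4.2.

*(a) implies (b).* If (b) fails at $(\gamma,\epsilon)$, then $r_n(\mathcal P)\ge\min(\gamma,\epsilon,1)$ for every $n$. Apply Theorem 4.4 for $n=1,2,\dots$, each time with a sufficiently large $d$. This gives a sequence along which $\log d/T\to0$ and $\mathfrak R$ stays bounded away from zero.

*(c) implies (b).* Take $U_j=X_j1\{\xi\le s,\ |Y_j|\le t\}$, so that $|U_j|\le st$. For every $v\in\Delta$,
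$$\mathbb P(v^{\mathsf T}|X-U|>\gamma)\le\mathbb P(\xi>s)+\frac s\gamma\max_j\mathbb E|Y_j|1\{|Y_j|>t\}.$$
Choosing first $s$ and then $t$ makes this at most $\epsilon$, uniformly over $\mathcal P$.

*(b) implies (c).* Use (b) with $\gamma=\epsilon=4^{-i}/3$, together with (A.1). For each $i\ge1$ this gives $L_i\ge1$ such that
$$\sup_{X\in\mathcal P}\ \sup_{v\in\Delta}\ \mathbb E\Big[1\wedge\sum_jv_j(|X_j|-L_i)_+\Big]\le4^{-i}.$$
Fix $X\in\mathcal P$. Lemma A.2 gives events $G_i$ with
$$\mathbb P(G_i^c)\le3\cdot4^{-i},\qquad\max_j\mathbb E(|X_j|-L_i)_+1_{G_i}\le2\cdot4^{-i}.$$
Let $N$ be the least $i\ge1$ such that $G_l$ occurs for all $l\ge i$. Then $\mathbb P(N>i)\le4^{1-i}$. So the variables $\xi:=2^NL_N$ form a tight family.

Put $Y=X/\xi$. The event $\{N\le i\}$ is contained in $G_i$, and $\{N=l\}$ is contained in $G_l$. Therefore
$$\mathbb E(|Y_j|-L_i)_+\le2\cdot4^{-i}+\sum_{l>i}\frac{L_l+1}{2^lL_l}\le2\cdot4^{-i}+2^{1-i}.$$
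This tends to zero uniformly in $X$ and $j$, which is uniform integrability. ∎

## E Proof of Theorem 5.1

In all three rows, $\tau\le1$ implies $\tau\ge(c^2/n)^{1/4}$.

*Upper bounds.* By Theorem 4.2, it suffices to show $r_n(X)\le C\tau$. In the first row, take $U=X$.

In the third row, let $s=(4/\epsilon)^{1/\alpha}$ and $G=\{\xi\le s\}$. Then $\mathbb P(G^c)\le\epsilon/2$ and $\mathbb E|X_j|^p1_G\le B:=4s^{p-\alpha}$. Define $M$ by $BM^{1-p}=\gamma\epsilon/2$, and put $U_j=X_j1_G1\{|X_j|\le M\}$. Then
$$\mathbb E|X_j-U_j|1_G\le\gamma\epsilon/2,\qquad\mathbb EU_j^2\le BM^{2-p}=M\gamma\epsilon/2.$$
By Markov's inequality, $V_X(\gamma,\epsilon)\le M\gamma\epsilon/2$. At $\gamma=\epsilon/c$ we have $M^{p-1}\le Cc\,\epsilon^{-1-p/\alpha}$. So $c^2V_X<n\epsilon^4$ as soon as $\epsilon^{2p-1+p/\alpha}\ge Cc^pn^{1-p}$, as required. The second row is the same calculation, with $G$ the whole space and $\alpha=p$.

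*Lower bounds.* Put $\epsilon=\tau/C_2$ for a large constant $C_2$. Since $n\ge\tau^{-4}$, we have $n\epsilon^2\ge1$ once $\tau$ is small enough. We verify (C.2) and (C.3), where now $T_0=T$.

In the first row, take $X\equiv1$. As in the proof of Theorem 4.4, (C.2) holds. Here $m=1$, $p_a=1$ and $\beta_a=\epsilon$, so (C.3) holds too.

In the third row, let $m=\lceil K\rceil\le2K$. Let $\xi=(2\epsilon)^{-1/\alpha}$ with probability $2\epsilon$, and $\xi=1$ otherwise. Let $J$ be independent of $\xi$ and uniform on $\{1,\dots,m\}$. The market
$$X=1\{\xi>1\}\,\xi\,m^{1/p}e_J$$
belongs to $\mathcal S_{\alpha,p}$, with $Y_J=m^{1/p}$ and the other $Y_j$ equal to $1$. For large $C_2$, the nonzero entry $a$ of $cX/\epsilon$ is at least $2m$. With $v$ uniform, $k=(a-m)^2/m\ge K$ on $\{\xi>1\}$, which gives (C.2). Here $p_a=2\epsilon/m$ and $\beta_a=1/2$, so $Tp_a\beta_a^2\ge\frac14\log d\ge1$. Since $m\le T$, (C.3) holds. The second row follows because $\mathcal S_{p,p}\subseteq\mathcal M_p$.

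*The case $p=1$.* Apply Lemma C.1 with
$$N=\lfloor d/2\rfloor,\quad\pi_i=\delta_0/N,\quad\beta_i=1,\quad h=1/100,\quad x_i=N(e_{2i-1}-e_{2i}).$$
Item 1 holds for $T\le d$, and the market in item 2 has $\mathbb E(1\vee|X_j|)\le1+\delta_0$. For item 3, give assets $2i-1$ and $2i$ the weights $(1+\theta_ih)/(2N)$ and $(1-\theta_ih)/(2N)$. Hence $\mathfrak R(\mathcal M_1,d,T)\ge\delta_0/32$. ∎
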